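# On Degrees of Freedom of Projection Estimators: From an Unbiased Formula to Sharp Chi-Square and F Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin and Sen computed the divergence $D$ of least squares estimators with linear constraints and quadratic penalties, and showed that its mean is the degrees of freedom. We strengthen this first-moment identity to distributional statements. For every convex penalty, the identity splits into $n$ identities, one for each positive value of an integer version of $D$. For projection onto any closed convex set, the classical pivots of linear regression extend with a number of degrees of freedom between that integer and its successor. In particular, for every polyhedron and every mean $\theta^*$ in it,
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\le\sigma^2\chi^2_{D+1,\alpha}\big)\ge1-\alpha ,$$
where $\chi^2_{k,\alpha}$ is the upper $\alpha$-quantile of $\chi^2_k$. No critical value with $D<n$ can be lowered. A corresponding F bound holds when the scale is unknown and the noise has any spherically symmetric density. This gives finite-sample confidence balls for isotonic, bounded isotonic and multivariate convex regression.

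## 1. Introduction

Suppose that we observe $y_i=f(x_i)+\epsilon_i$ at fixed design points $x_1,\dots,x_n$, and wish to estimate $\theta^*=(f(x_1),\dots,f(x_n))$ under a structural assumption on $f$. Three examples motivate our question.

**Example 1** (Isotonic regression). Let $f$ be nondecreasing on the line, and suppose that the monotone least squares estimator (LSE) has $D$ constant blocks. With Gaussian errors, a correctly specified regression on $D$ blocks fixed in advance has squared error $\sigma^2\chi^2_D$. The isotonic blocks are chosen by the data, and $f$ need not be constant on them. We will see that one additional degree of freedom pays for both effects.

**Example 2** (Convex regression). For convex $f$, the vector $\theta^*$ lies in the set of all $\theta$ admitting subgradients $\xi_j$ with $\langle\xi_j,x_i-x_j\rangle\le\theta_i-\theta_j$ for all $i,j$. In several dimensions the risk of the LSE depends delicately on $f$ and on the design. An error bound that can be read off the fit is therefore useful.

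**Example 3** (Additive total variation regression). Here $f$ is a sum of univariate functions whose total variations (TV) are penalized. The constrained version of this estimator is a projection onto a polyhedron.

All three are instances of the sequence model
$$y=\theta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
and of the program studied by Chen, Lin and Sen (2020):
$$(\hat\theta,\hat\xi)\in\arg\min_{\theta,\xi}\Big\{\tfrac12\|\theta-y\|^2+d^\top\xi+\tfrac\lambda2\|\xi\|^2:\ A\xi+B\theta\le c\Big\},\qquad\lambda\ge0.\tag{2}$$
The degrees of freedom (DF) of $\hat\theta$ are $\mathrm{df}=\sigma^{-2}\sum_i\mathrm{Cov}(\hat\theta_i,y_i)$. The main theorem of that paper evaluates the divergence $D=\sum_i\partial\hat\theta_i/\partial y_i$ from the active constraints and concludes that
$$\mathrm{df}=\sigma^{-2}\,\mathbb E\big[\epsilon^\top(\hat\theta-\theta^*)\big]=\mathbb E D.\tag{3}$$
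In a linear model, DF also index the chi-square and F laws. Our contributions show that $D$ retains this second role.

1. For every estimator (2), and indeed every convex penalty, we prove a separate identity at each level of an integer statistic $N$ with $\mathbb E[N\mid y]=D$. Equation (3) is their sum. When $\lambda=0$ in (2), $N=D$.
2. For projection onto a closed convex set containing $\theta^*$, we construct tail probabilities with $N$ and $N+1$ degrees of freedom that stochastically bracket the uniform law. Both bounds are attained. A scale-free version needs only spherical symmetry of the noise.
3. We deduce chi-square and F confidence balls with $N+1$ degrees of freedom, and prove that their critical values are optimal.

We now relate these results to earlier work. The divergence formulas of Meyer and Woodroofe (2000), Kato (2009), Tibshirani and Taylor (2012) and Vaiter et al. (2017) are, like (3), tied to DF through a first moment. Meyer and Woodroofe also obtain the bound $\mathbb E\|\hat\theta-\theta^*\|^2\le\sigma^2\mathbb ED$ for shape-restricted regression. Bellec and Zhang (2021) compute the variance of $\sigma^{-2}\epsilon^\top(\hat\theta-\theta^*)-D$ and use it to build confidence regions of asymptotically correct level. Bellec (2021) gives finite-sample balls for univariate isotonic and convex regression, whose squared radius is the number of fitted pieces times a logarithmic factor. Our balls dispense with that factor, have optimal constants, and apply to every convex constraint.

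Exact chi-square statements are known in two other situations. If the constraint is a polyhedral cone and $\theta^*$ is its apex, the squared error is $\sigma^2\chi^2_D$ given $D$; see Shapiro (1985) and McCoy and Tropp (2014). For the *residual* sum of squares, Al Mohamad et al. (2020) and Cox and Shi (2023) prove that chi-square critical values with $n-D$ degrees of freedom are valid throughout the constraint set. These arguments condition on the active face. That approach fails for the estimation error at a general $\theta^*$ (Remark 3.3).

Section 2 recalls the result that we improve, and Section 3 states our theorem. Sections 4–6 give applications. All proofs are in the supplement.

## 2. The Existing Result on DF

Assume that (2) is feasible and, if $\lambda=0$, that $-d=A^\top u$ for some $u\ge0$. Let $I$ index a maximal linearly independent set of the rows of $[A,B]$ that are active at a solution.

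**Proposition 2.1** (Chen, Lin and Sen, 2020, Theorem 3.2 and its proof). *The map $\hat\theta$ is 1-Lipschitz. For almost every $y$, its Jacobian $J$ is*
$$I_n-B_I^\top\big(B_IB_I^\top+\lambda^{-1}A_IA_I^\top\big)^{-1}B_I$$
*if $\lambda>0$, and is an orthogonal projection of rank $n-|I|+\operatorname{rank}(A_I)$ if $\lambda=0$. Equation (3) holds with $D=\operatorname{tr}J$.*

## 3. Main Result

We work with
$$\hat\theta(y)=\arg\min_\theta\ \tfrac12\|y-\theta\|^2+g(\theta),\tag{4}$$
where $g$ is any closed proper convex function. Minimizing over $\xi$ puts (2) in this form. We call $\hat\theta$ a *projection estimator* if $g$ is the indicator of a closed convex set $\mathcal C$. This includes (2) with $d=0$ and $\lambda=0$.

For almost every $y$, the Jacobian has a spectral decomposition $J=\sum_i\mu_iv_iv_i^\top$ with $\mu_i\in[0,1]$, which we choose measurably. Given $y$, draw independent $\beta_i\sim\mathrm{Bernoulli}(\mu_i)$ and set
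$$\Pi=\sum_i\beta_iv_iv_i^\top,\qquad \Pi^\perp=I_n-\Pi,\qquad N=\sum_i\beta_i .$$
This rounding is borrowed from the theory of determinantal processes (Hough et al., 2006). We have $\mathbb E[N\mid y]=D$. For (2) with $\lambda=0$ there is no randomization: $\Pi=J$ and
$$N=D=n-|I|+\operatorname{rank}(A_I).\tag{5}$$

Write $h=\hat\theta-\theta^*$ for the error and $r=y-\hat\theta$ for the residual, so that $\epsilon=h+r$. For a kernel $\rho$, define $U_0=0$ and
$$U_k=\frac{\int_1^\infty s^{k-1}\rho(sh+r)\,ds}{\int_0^\infty s^{k-1}\rho(sh+r)\,ds},\qquad k\ge1.\tag{6}$$
We use two kernels.

- The *Gaussian kernel* is $\rho(x)=\exp(-\|x\|^2/2\sigma^2)$. An observation is called *degenerate* if $h=0$.
- The *scale-free kernel* is $\rho(x)=\|x\|^{-n}$. Here (6) is used for $k<n$, and $U_n=1$. An observation is degenerate if $h=0$ or $r=0$.

The sequence $U_k$ is nondecreasing. When $h\perp r$, the two kernels give the familiar tail probabilities
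$$\mathbb P\big(\chi_k^2>\|h\|^2/\sigma^2\big)\quad\text{and}\quad\mathbb P\Big(F_{k,n-k}>\frac{\|h\|^2/k}{\|r\|^2/(n-k)}\Big),$$
with $h$ and $r$ held fixed. Put $(U^-,U^+)=(U_N,U_{N+1})$, except that $(U^-,U^+)=(0,1)$ for degenerate observations.

**Theorem 3.1.** *Let $\alpha\in(0,1)$.*

*(i) Assume (1), with any $\theta^*$, and let $\hat\theta$ be any estimator (4). Let $V:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $V$ and $\nabla V$ of polynomial growth. For each $k=1,\dots,n$,*
$$\sigma^2\,\mathbb E\big[\operatorname{tr}(\Pi\nabla V(\hat\theta));N=k\big]=\mathbb E\big[\epsilon^\top\Pi V(\hat\theta);N=k\big]+\mathbb E\big[\epsilon^\top\Pi^\perp V(\hat\theta);N=k-1\big].\tag{7}$$

*(ii) Assume (1), let $\hat\theta$ be the projection onto a closed convex set $\mathcal C$, and use the Gaussian kernel. If $\theta^*\in\mathcal C$, then*
$$\mathbb P(U^+\le\alpha)\ \le\ \alpha\ \le\ \mathbb P(U^-\le\alpha).\tag{8}$$
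*The first inequality holds for every $\theta^*\in\mathbb R^n$.*

*(iii) Let $n\ge2$, and let $\hat\theta$ be the projection onto a closed convex set $\mathcal C\ni\theta^*$. With the scale-free kernel, (8) holds whenever $\epsilon$ has a spherically symmetric density.*

**Remark 3.1.** With $V(\theta)=\theta-\theta^*$, equation (7) reads
$$\sigma^2k\,\mathbb P(N=k)=\mathbb E[\epsilon^\top\Pi h;N=k]+\mathbb E[\epsilon^\top\Pi^\perp h;N=k-1].$$
Thus the covariance defining DF, split by levels, gives the whole law of $N$. Summing over $k$ recovers (3). To connect (8) with (3), let $Q=\epsilon^\top h/\sigma^2$, whose mean is df. The Gaussian $U_k$ depends only on $Q$ and $\|h\|/\sigma$, and is strictly decreasing in $Q$. So (8) determines the self-normalized law of $Q$ to within one degree of freedom.

**Remark 3.2.** Both inequalities in (ii) are attained. The second is an equality when $\mathcal C$ is a nonzero linear subspace. The first is an equality when $\mathcal C$ is a $k$-dimensional ball centered at $\theta^*$ with squared radius $\sigma^2\chi^2_{k,\alpha}$ (Section C.2).

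**Remark 3.3.** The theorem does not hold conditionally on $N$. Take $\mathcal C=[-t,t]\subset\mathbb R$, $\theta^*=0$ and $t$ large. Given $N=0$, we have $|h|=t$ and $U^+\le\alpha$ with probability one. A proof must therefore transfer probability between faces of different dimensions.

The following lemma performs that transfer. We regard all quantities as functions of $\epsilon\in\mathbb R^n$, and $\mathbb E_\beta$ averages over the Bernoulli variables only. At each point, subscripts denote coordinates in the basis $v_1,\dots,v_n$, which is held fixed when differentiating.

**Lemma 3.2.** *Let $\hat\theta$ be given by (4), and let $j$ be an integer. For every compactly supported Lipschitz vector field $W$,*
$$\int\mathbb E_\beta\sum_l\mathbf 1\{N-\beta_l=j\}\,\partial_lW_l\;d\epsilon=0.\tag{9}$$
*For every compactly supported Lipschitz field $X$ of antisymmetric matrices,*
$$\int\mathbb E_\beta\sum_{i\ne l}\mathbf 1\{N-\beta_i-\beta_l=j\}\,\epsilon_i\,\partial_lX_{il}\;d\epsilon=0.\tag{10}$$

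The lemma is a form of the classical Piola identity. It is related to the divergence-free Newton tensors behind the Minkowski integral formulas (Hsiung, 1954; Reilly, 1973), and its proof uses a change of variables familiar in Gaussian analysis (Ramer, 1974). The main work is to find fields that turn it into the sharp inequalities (8).

## 4. Application: Confidence Balls

For $1\le k<n$ and $\gamma\in[0,1]$, let $x_k(\gamma)$ be the upper $\alpha$-quantile of the density proportional to
$$x^{k-1}(1+2\gamma x+x^2)^{-n/2},\qquad x>0.\tag{11}$$
Writing $F_{k,n-k,\alpha}$ for the upper $\alpha$-quantile of the F law, set
$$f_k=x_k(0)^2=\frac{k}{n-k}F_{k,n-k,\alpha},\qquad \bar f_k=\max_{0\le\gamma\le1}x_k(\gamma)^2 .$$

**Corollary 4.1.** *Let $\hat\theta$ be the projection onto a closed convex set containing $\theta^*$.*

*(a) Under (1),*
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\le\sigma^2\chi^2_{N+1,\alpha}\big)\ge1-\alpha.$$

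*(b) If $\epsilon$ has a spherically symmetric density, then*
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\le\bar f_{N+1}\|y-\hat\theta\|^2\big)\ge1-\alpha,$$
*where the bound is read as infinite when $N\ge n-1$. Moreover, $\bar f_k=f_k$ whenever $k\le n/2$ and $f_k\le1$.*

For fixed $\alpha$ and large $n$, the last condition allows $k$ up to $n/2-O(\sqrt n)$. In that range, (b) is the usual F ball of linear regression with $N+1$ parameters.

The inequality $\chi^2_{k,\alpha}\le k+2\sqrt{kx}+2x$, where $x=\log(1/\alpha)$, is due to Laurent and Massart (2000). Together with Jensen's inequality, it bounds the expected squared radius in (a) by
$$\sigma^2\big\{\mathrm{df}+1+2\sqrt{(\mathrm{df}+1)x}+2x\big\}.\tag{12}$$

The additional degree of freedom is necessary, even for polytopes.

**Proposition 4.2.** *Let $0\le\tau_0\le\dots\le\tau_n$.*

*(a) Suppose that, under (1), the ball around $\hat\theta$ with squared radius $\sigma^2\tau_D$ has coverage at least $1-\alpha$ for every polytope containing $\theta^*$. Then $\tau_k\ge\chi^2_{k+1,\alpha}$ for all $k\le n-1$.*

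*(b) Suppose that the ball with squared radius $\tau_D\|y-\hat\theta\|^2$ has this coverage for every such polytope and every spherically symmetric noise density. Then $\tau_k\ge f_{k+1}$ for all $k\le n-2$.*

## 5. Convex Regression and (Bounded) Isotonic Regression

For multivariate convex regression, $N$ is given by (5), applied to the subgradient inequalities of Example 2. Corollary 4.1 then holds for every convex $f$, every design and every dimension. Bounding the Euclidean norms of the subgradients gives another closed convex set, so the corollary also covers that regularized LSE.

For isotonic regression on a partial order, with or without a bound on the range, $D$ is the number of connected components of the graph of tight constraints (Chen, Lin and Sen, 2020, Section 5). Both balls thus require only the fit and a graph search.

On a totally ordered design with constant $f$, it is classical that df and the risk divided by $\sigma^2$ both equal $\sum_{j\le n}1/j$. By (12), for fixed $\alpha$ the expected squared radius is then at most $1+o(1)$ times the risk, although coverage holds for all monotone $f$.

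## 6. Additive TV Regression and Other Penalized Estimators

Part (i) of Theorem 3.1 covers every convex penalty. We do not claim (8) for a general penalized estimator with a fixed penalty weight. Two further conclusions are available.

First, let $P$ be a closed convex penalty, such as the additive TV. Let $\hat\theta_t$ be the projection onto $\{P\le t\}$ and $N_t$ its count, with $N_t=n$ where the Jacobian does not exist. This path contains all the penalized fits. Corollary 4.1(a), applied at $t=P(\theta^*)$, shows that
$$\big\{\theta:\ P(\theta)<\infty,\ \|\theta-\hat\theta_{P(\theta)}\|^2\le\sigma^2\chi^2_{N_{P(\theta)}+1,\alpha}\big\}$$
has coverage at least $1-\alpha$ whenever $P(\theta^*)<\infty$. No knowledge of $P(\theta^*)$ is needed.

Second, positively homogeneous penalties admit an exact pivot. These include additive TV and the generalized and group Lasso.

**Proposition 6.1.** *Assume (1), and let $g$ in (4) be positively homogeneous of degree one. Define $U_k^0$ by (6) with the Gaussian kernel and with $(h,r)$ replaced by $(\hat\theta,\epsilon-\hat\theta)$. For every $\theta^*$,*
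$$\mathbb P(\hat\theta\ne0,\ U^0_N\le\alpha)=\alpha\,\mathbb P(\hat\theta\ne0).$$

The only unknown in $U_N^0$ is $\epsilon^\top\hat\theta$, whose mean is $\sigma^2\mathrm{df}$. Inverting the pivot gives an exact interval for this quantity, conditionally on $\hat\theta\neq0$. This case is easier than (8). For polyhedral $g$ it also follows by conditioning on a face and using polar coordinates, in the manner of Cox and Shi (2023).

# Supplement

Section A collects standard facts. Section B proves the results of Section 3, and Section C proves those of Sections 4 and 6.

## A. Background from Convex Analysis

The map (4) is the 1-Lipschitz gradient of a convex function (Moreau, 1965). Hence $J$ exists almost everywhere, is symmetric, and has eigenvalues in $[0,1]$. We also use that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

For a projection estimator, $\hat\theta(y+tr)=\hat\theta(y)$ for $t\ge0$. Thus $Jr=0$, so $r_i=0$ whenever $\mu_i>0$, and
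$$\Pi r=0.\tag{13}$$
In particular, $N\le n-1$ when $r\ne0$. If also $\theta^*\in\mathcal C$, the variational inequality for the projection gives $h^\top r\ge0$.

We abbreviate
$$L=\|h\|^2,\quad R=\|r\|^2,\quad \Gamma=h^\top r,\quad \zeta=\|\Pi h\|^2,\quad \eta=\|\Pi^\perp h\|^2=L-\zeta .$$
In the Gaussian arguments we rescale so that $\sigma=1$. We fix a smooth compactly supported function $\psi:\mathbb R^n\to[0,1]$ that equals one near the origin.

## B. Proofs for Section 3

### B.1 Proof of Lemma 3.2

For $0<s<2$, the map $T_s(\epsilon)=\epsilon+(s-1)h(\epsilon)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Its Jacobian has eigenvectors $v_i$ and eigenvalues $1-\mu_i+s\mu_i$.

The divergence of $W\circ T_s^{-1}$ integrates to zero. Changing variables gives
$$\int\sum_l\prod_{m\ne l}(1-\mu_m+s\mu_m)\,\partial_lW_l\,d\epsilon=0.$$
The product equals $\mathbb E_\beta s^{N-\beta_l}$. The left side is a polynomial in $s$, and its coefficient of $s^j$ is the left side of (9).

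Next, if $p$ is locally Lipschitz and $Y$ is antisymmetric, Lipschitz and compactly supported, then
$$\int\sum_{i,l}\partial_ip\,\partial_lY_{il}=0 .$$
For smooth $p$ this follows by integration by parts, and the general case follows by mollifying $p$. The integrand does not depend on the choice of orthonormal basis. Take $p=\frac12\|T_s^{-1}\|^2$ and $Y=X\circ T_s^{-1}$. Changing variables gives
$$\int\sum_{i\ne l}\prod_{m\ne i,l}(1-\mu_m+s\mu_m)\,\epsilon_i\,\partial_lX_{il}\,d\epsilon=0.$$
Comparing coefficients proves (10). ∎

We use the lemma together with a substitution rule. If $\Phi(h,r)$ is $C^1$, its derivative with respect to $\epsilon$ in direction $v_l$ is $\mu_l\partial_{h_l}\Phi+(1-\mu_l)\partial_{r_l}\Phi$. The indicators in (9) and (10) are independent of $\beta_l$. Under $\mathbb E_\beta$ we may therefore replace this derivative by
$$\beta_l\,\partial_{h_l}\Phi+(1-\beta_l)\,\partial_{r_l}\Phi.\tag{14}$$

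### B.2 Proof of Theorem 3.1(i)

Let $\rho$ be the Gaussian kernel. Apply (9) with $j=k-1$ and $W=\psi(\epsilon/M)\rho(\epsilon)V(\hat\theta)$, and let $M\to\infty$. By (14) and dominated convergence,
$$\mathbb E\sum_l\mathbf 1\{N-\beta_l=k-1\}\big(\beta_l\,(\partial_lV_l)(\hat\theta)-\epsilon_lV_l(\hat\theta)\big)=0.$$
The terms with $\beta_l=1$ have $N=k$, and those with $\beta_l=0$ have $N=k-1$. This is (7). ∎

### B.3 A construction common to (ii) and (iii)

Write $\rho_s=\rho(sh+r)$ and $\omega(s)=\alpha-\mathbf 1\{s>1\}$. For $j\ge1$, and $j<n$ in the scale-free case, define
$$a_j=\int_0^1s^{j-1}\rho_s\,ds,\qquad b_j=\int_1^\infty s^{j-1}\rho_s\,ds,\qquad w_j=\min\{\alpha a_j,(1-\alpha)b_j\}.$$
At nondegenerate points,
$$e_j:=\int_0^\infty\omega(s)s^{j-1}\rho_s\,ds=(a_j+b_j)(\alpha-U_j).\tag{15}$$
So $w_j=(1-\alpha)b_j$ if $U_j\le\alpha$, and $w_j=\alpha a_j$ otherwise.

We check that $w_j$ is locally Lipschitz in $\epsilon$, on $\mathbb R^n$ for the Gaussian kernel and on $\mathbb R^n\setminus\{0\}$ for the scale-free kernel.

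- Near a nondegenerate point, $a_j$ and $b_j$ are smooth in $(h,r)$ and can be differentiated under the integral. In the scale-free case this uses $\Gamma\ge0$, which gives $\|sh+r\|^2\ge\delta(1+s^2)$ on a neighborhood, for some $\delta>0$.
- Near a point with $h=0$, the function $a_j$ is smooth and $b_j\to\infty$ by Fatou's lemma. Hence $w_j=\alpha a_j$ there.
- In the scale-free case, near a point with $r=0$, the function $b_j$ is smooth and $a_j\to\infty$. Hence $w_j=(1-\alpha)b_j$ there.

Derivatives of $w_j$ will mean derivatives of the branch selected after (15). This is valid almost everywhere. The selection does not involve $\beta$, so (14) still applies.

In both proofs, the integrand at a nondegenerate point with $N=k$ will be $\mathcal L[w_k]+\mathcal M[w_{k+1}]$. Here $\mathcal L$ and $\mathcal M$ are first-order linear differential operators in $(h,r)$. The operator $\mathcal L$ vanishes when $k=0$. The operator $\mathcal M$ vanishes when $k$ has its largest value, which is $n$ in (ii) and $n-1$ in (iii). Put
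$$\ell(s)=\mathcal L[s^{k-1}\rho_s],\qquad u(s)=\mathcal M[s^k\rho_s].$$

**Lemma B.1.** *Suppose that $\ell$ and $u$ are integrable and $\ell+u=G'$, where $G(1)>0$. Suppose also that $G(0)=0$ if $k\ge1$, and $G(\infty)=0$ if $U_{k+1}<1$. Define*
$$\kappa=\alpha-\frac{\mathcal L[w_k]+\mathcal M[w_{k+1}]}{G(1)}.$$
*Then $\kappa=1$ if $U_{k+1}\le\alpha$, and $\kappa=0$ if $\alpha<U_k$. In the remaining case $U_k\le\alpha<U_{k+1}$,*
$$G(1)\kappa=\alpha G(0)+\int_0^\infty\omega\ell\,ds=G(1)-(1-\alpha)G(\infty)-\int_0^\infty\omega u\,ds.\tag{16}$$
*The second equality in (16) holds for every $\alpha\in[0,1]$.*

*Proof.* In the first case, the numerator is $(1-\alpha)\int_1^\infty G'=-(1-\alpha)G(1)$. In the second case $k\ge1$, and the numerator is $\alpha\int_0^1G'=\alpha G(1)$. In the remaining case it is
$$(1-\alpha)\int_1^\infty\ell+\alpha\int_0^1u=\alpha\{G(1)-G(0)\}-\int_0^\infty\omega\ell .$$
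Finally, $\int_0^\infty\omega G'=G(1)-\alpha G(0)-(1-\alpha)G(\infty)$. ∎

The fields used below vanish on the degenerate set, so their derivatives vanish almost everywhere on it. There we set $\kappa=\alpha$. Our aim is to show that $\kappa$ has mean $\alpha$ and that
$$\mathbf 1\{U^+\le\alpha\}\le\kappa\le\mathbf 1\{U^-\le\alpha\}.\tag{17}$$
By Lemma B.1, (17) reduces to checking $0\le\kappa\le1$ when $U_k\le\alpha<U_{k+1}$.

### B.4 Proof of Theorem 3.1(ii)

For $j=1,\dots,n$, apply (9) at level $j-1$ to $W=\psi(\epsilon/M)w_jh$, and add the results. By (14), the terms in which $\psi$ is not differentiated contribute $\psi(\epsilon/M)\{\mathcal L[w_k]+\mathcal M[w_{k+1}]\}$ on $\{N=k\}$, where
$$\mathcal L[\Phi]=k\Phi+(\Pi h)^\top\nabla_h\Phi,\qquad \mathcal M[\Phi]=(\Pi^\perp h)^\top\nabla_r\Phi.$$
Consequently
$$\ell(s)=s^{k-1}\rho_s\big(k-s^2\zeta-s\,r^\top\Pi h\big),\qquad u(s)=-s^k\rho_s\big(s\eta+r^\top\Pi^\perp h\big).\tag{18}$$
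Their sum is the derivative of $G(s)=s^k\rho_s$. Lemma B.1 applies, with $G(1)=\rho(\epsilon)$ and $G(\infty)=0$.

To remove the cutoff, recall that $Q=\epsilon^\top h$ and note that $\rho_s/\rho(\epsilon)\le\exp\{-(s-1)Q\}$. This bounds $a_j/\rho(\epsilon)$ when $Q\le1$, and $b_j/\rho(\epsilon)$ when $Q\ge1$. Hence $w_j\le C_j\rho(\epsilon)$ everywhere, for a constant $C_j$. Since $h$ grows at most linearly, the terms containing $\nabla\psi$ have integral $O(1/M)$. Thus
$$\mathbb E\big[\psi(\epsilon/M)(\kappa-\alpha)\big]\longrightarrow0\qquad(M\to\infty).\tag{19}$$
So far we have used only that $h+r=\epsilon$ and that $h$ differs from $\hat\theta$ by a constant.

Now use (13), which gives $r^\top\Pi h=0$ and $r^\top\Pi^\perp h=\Gamma$. When $U_k\le\alpha<U_{k+1}$, equation (16) becomes
$$\rho(\epsilon)\kappa=\alpha G(0)+ke_k-\zeta e_{k+2}=\rho(\epsilon)+\eta e_{k+2}+\Gamma e_{k+1},$$
where the term $ke_k$ is absent if $k=0$. By (15), $e_k\ge0$ while $e_{k+1},e_{k+2}<0$. The first expression shows that $\kappa\ge0$ for every $\theta^*$. If $\theta^*\in\mathcal C$, then $\Gamma\ge0$, and the second expression shows that $\kappa\le1$.

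This proves the respective inequalities in (17). Substituting them into (19) and applying dominated convergence to the indicators gives the claims. ∎

### B.5 Proof of Theorem 3.1(iii)

*Step 1: the fields.* Take $\phi\in C_c^1(0,\infty)$. For $j=1,\dots,n-1$, apply (10) at level $j-1$ to
$$X=\phi(\|\epsilon\|)\,w_j\,(rh^\top-hr^\top),$$
and add the results. The terms containing $\phi'$ cancel, because $\epsilon_i\epsilon_l$ and the indicator are symmetric in $(i,l)$ while $r_ih_l-h_ir_l$ is antisymmetric.

Work on $\{N=k\}$. By (13), $r_i=0$ whenever $\beta_i=1$. Using (14), the term $\epsilon_i\partial_l\{\Phi\cdot(r_ih_l-h_ir_l)\}$ with $i\ne l$ becomes
$$\begin{cases}\epsilon_ir_i\,(\Phi+h_l\partial_{h_l}\Phi),&\beta_l=1,\\[2pt] \epsilon_i\{-h_i\Phi+(r_ih_l-h_ir_l)\partial_{r_l}\Phi\},&\beta_l=0.\end{cases}$$
Pairs with $\beta_i=\beta_l=1$ contribute zero. Pairs with $\beta_i+\beta_l=1$ have $\Phi=w_k$, and pairs with $\beta_i=\beta_l=0$ have $\Phi=w_{k+1}$. Summing over these two groups gives, respectively,
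$$\begin{aligned}\mathcal L[\Phi]&=(\Gamma+R)\{k\Phi+(\Pi h)^\top\nabla_h\Phi\}-\zeta\{(n-k)\Phi+r^\top\nabla_r\Phi\},\\ \mathcal M[\Phi]&=(\Gamma+R)(\Pi^\perp h)^\top\nabla_r\Phi-(\eta+\Gamma)\{(n-k-1)\Phi+r^\top\nabla_r\Phi\}.\end{aligned}$$

*Step 2: the primitive.* Let $q=\|sh+r\|^2=s^2L+2s\Gamma+R$, so that $\rho_s=q^{-n/2}$. The three derivatives
$$(\Pi h)^\top\nabla_h\rho_s,\qquad r^\top\nabla_r\rho_s,\qquad(\Pi^\perp h)^\top\nabla_r\rho_s$$
equal $-n\rho_s/q$ times $s^2\zeta$, $s\Gamma+R$ and $s\eta+\Gamma$, respectively. Therefore
$$\ell(s)=s^{k-1}\rho_s\Big\{k(\Gamma+R)-(n-k)\zeta+\frac{n\zeta(1-s)(R+sR+s\Gamma)}{q}\Big\},\tag{20}$$
$$u(s)=s^{k}\rho_s\Big\{-(n-k-1)(\eta+\Gamma)+\frac{n(1-s)(\eta R-\Gamma^2)}{q}\Big\}.\tag{21}$$
Put $H(s)=\zeta+\Gamma+R+s(\eta+\Gamma)$ and $G(s)=s^k\rho_sH(s)$. Expanding shows that
$$(1-s)\{\zeta(R+sR+s\Gamma)+s(\eta R-\Gamma^2)\}=(s\Gamma+R)H-(\Gamma+R)q.$$
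It follows that
$$\ell+u=s^{k-1}\rho_s\Big\{(k-n)H+s(\eta+\Gamma)+\frac{nH(s\Gamma+R)}{q}\Big\}=G'.$$
This algebra holds for any numbers $\zeta,\eta$ with sum $L$.

We have $G\ge0$ and $G(1)=\|\epsilon\|^{2-n}$. Also $G(0)=0$ for $k\ge1$, and $G(\infty)=0$ for $k\le n-2$. When $k=n-1$, the vectors $\Pi^\perp h$ and $r$ are parallel, so $\eta R=\Gamma^2$ and $u=0$. Thus $\ell$ and $u$ are integrable in all cases, Lemma B.1 applies, and Step 1 gives
$$\int\phi(\|\epsilon\|)\,\|\epsilon\|^{2-n}\,\mathbb E_\beta(\kappa-\alpha)\,d\epsilon=0.\tag{22}$$

*Step 3: $\kappa\le1$.* Suppose that $U_k\le\alpha<U_{k+1}$. We have $\omega(s)(1-s)\ge0$. Since $\Gamma=r^\top\Pi^\perp h$, the Cauchy–Schwarz inequality gives $\eta R\ge\Gamma^2$. For $k\le n-2$ we also have $e_{k+1}<0$, so (21) yields $\int\omega u\ge0$. For $k=n-1$ this integral is zero. The second expression in (16) now gives $\kappa\le1$.

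*Step 4: $\kappa\ge0$.* For $k=0$, (16) reads $G(1)\kappa=\alpha G(0)\ge0$. For $k\ge1$ it reads $G(1)\kappa=\int\omega\ell$. With the observation and $\beta$ fixed, this integral is affine in $\alpha$. It suffices to check its sign at the two endpoints $\alpha=U_k$ and $\alpha=U_{k+1}$.

At $\alpha=U_k$ we have $e_k=0$. Only the last term of (20) contributes, and its contribution is nonnegative.

At $\alpha=U_{k+1}$ with $k=n-1$, we have $\alpha=1$ and $u=0$. Hence $\int\omega\ell=G(1)>0$.

At $\alpha=U_{k+1}$ with $k\le n-2$, we have $e_{k+1}=0$. By (16) and (21),
$$\int_0^\infty\omega\ell\,ds=G(1)-n(\eta R-\Gamma^2)\int_0^\infty\omega(s)(1-s)\frac{s^k\rho_s}{q}\,ds.$$
Hold $L,\Gamma,R$ fixed and vary the split $L=\zeta+\eta$. The right side is nonincreasing in $\eta$, so it is at least its value at $\eta=L$, $\zeta=0$. By (20), that value is $k(\Gamma+R)e_k$, which is nonnegative because $U_k\le U_{k+1}$.

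*Step 5: conclusion.* Steps 3 and 4 prove (17), and in particular $\kappa$ is bounded. Since $\phi$ in (22) is arbitrary, $\mathbb E_\beta\kappa$ has average $\alpha$ over almost every sphere centered at the origin. Thus $\mathbb E\kappa=\alpha$ under every spherically symmetric density, and (8) follows from (17). ∎

## C. Proofs for Sections 4 and 6

### C.1 Proof of Corollary 4.1

(a) As a function of $s$, $\rho_s$ is proportional to $\exp(-s^2L/2)\exp(-s\Gamma)$. The second factor is nonincreasing, because $\Gamma\ge0$. Hence, with $L$ held fixed,
$$U_k\le\mathbb P(\chi_k^2>L).\tag{23}$$
So $L>\chi^2_{N+1,\alpha}$ implies $U^+\le\alpha$, and Theorem 3.1(ii) applies.

(b) Almost everywhere on $\{r=0\}$ we have $J=I_n$, so the radius is infinite there. On $\{h=0\}$ the ball covers $\theta^*$. Otherwise, substituting $x=s\sqrt{L/R}$ shows that $U_k$ is the upper tail of (11) at $\sqrt{L/R}$, with $\gamma=\Gamma/\sqrt{LR}\in[0,1]$. Noncoverage therefore implies $U^+\le\alpha$, and Theorem 3.1(iii) applies.

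It remains to compare $\bar f_k$ with $f_k$. Under (11), $t=\log x$ has density proportional to $\exp\{(k-n/2)t\}(\cosh t+\gamma)^{-n/2}$. Hence
$$\mathbb P_\gamma\big(t<0\ \big|\ |t|=v\big)=\frac{1}{1+\exp\{-(n-2k)v\}}.$$
This does not depend on $\gamma$, and it is nondecreasing in $v$ when $k\le n/2$. The likelihood ratio of $|t|$ under $\gamma$ against $\gamma=0$ is proportional to $\{\cosh v/(\cosh v+\gamma)\}^{n/2}$, which is also nondecreasing. Consequently
$$\mathbb P_\gamma(t\le-v_0)\ge\mathbb P_0(t\le-v_0)\qquad\text{for every }v_0\ge0.$$
If $f_k\le1$, take $v_0=-\log x_k(0)$ to obtain $x_k(\gamma)\le x_k(0)$. ∎

### C.2 Proof of Proposition 4.2

Take $\theta^*=0$ and a subspace $E$ of dimension $k+1$, and let $y_E$ be the component of $y$ in $E$. For $0<t<t'$, choose a polytope $\mathcal C\subset E$ lying between the centered balls of $E$ with radii $t$ and $t'$.

On the event $\{\|y_E\|>t'\}$, the fit lies on the relative boundary of $\mathcal C$, so $L\ge t^2$. Moreover, the symmetric matrix $J$ has range in $E$ and annihilates the nonzero vector $y_E-\hat\theta\in E$. Thus $D\le k$ and $\tau_D\le\tau_k$.

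(a) If $\tau_k<\chi^2_{k+1,\alpha}$, choose $\tau_k<t^2<t'^2<\chi^2_{k+1,\alpha}$. The event above has probability greater than $\alpha$, and the ball fails to cover on it.

(b) If $\tau_k<f_{k+1}$, choose $t<t'<1$ and $\delta>0$ with
$$\tau_k<\frac{t^2}{(1+\delta)^2-t^2},\qquad\frac{t'^2}{1-t'^2}<f_{k+1}.$$
Let $\epsilon$ be uniform on the shell $1\le\|\epsilon\|\le1+\delta$. The event above contains $\{\|y_E\|/\|y\|>t'\}$, which has probability greater than $\alpha$. On it,
$$R\le\|\epsilon\|^2-L\le(1+\delta)^2-t^2,$$
so $L>\tau_DR$. ∎

The same reasoning verifies the example in Remark 3.2. For the $k$-dimensional ball with squared radius $\chi^2_{k,\alpha}$, the fit lies on the relative boundary with probability $\alpha$. On that event $N+1\le k$ almost surely, and (23) gives $U^+\le\alpha$.

### C.3 Proof of Proposition 6.1

Equations (18) and (19) remain valid with $h=\hat\theta$ and $r=\epsilon-\hat\theta$. Homogeneity gives $\partial g(t\hat\theta)=\partial g(\hat\theta)$ for $t>0$, so $\hat\theta(y+t\hat\theta)=(1+t)\hat\theta$ for $t\geq 0$. Hence $Jh=h$ and $\Pi^\perp h=0$.

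It follows that $u=0$ in (18). By Lemma B.1, $\kappa=\mathbf 1\{U_N^0\le\alpha\}$ when $\hat\theta\ne0$, while $\kappa=\alpha$ when $\hat\theta=0$. Equation (19) gives $\mathbb E\kappa=\alpha$, which is the claim. ∎
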